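# A sharp minorization threshold for average-cost mean-field games with pairwise interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi proved that discrete-time average-cost mean-field games on Polish spaces have equilibria under drift and minorization conditions. These equilibria are approximately Nash for $N$ agents if the dynamics do not depend on the population. We determine how far the drift condition and the decoupling can be removed when the transition kernel is affine in the state-measure. With Saldi's other hypotheses and stationary local policies, both conclusions hold if the minorizing measure has mass at least $1/2$, and each can fail at any smaller mass. For affine costs with values in $[0,1]$, we then find the worst-case Nash gap over all such games. It has order $1/N$ above the threshold, has an explicit positive limit below it, and is asymptotic to $2.649\ldots N^{-1/3}$ at it. An Airy function describes the transition. At the threshold, the exponent $1/3$ cannot be improved even for a fixed game with compact state space, while the optimal exponent for fixed finite-state games is $1/2$.

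## 1. Introduction

This paper concerns average-cost games in which each of many agents is influenced, at every step, by one randomly sampled member of the population. We ask how much minorization is needed for a mean-field equilibrium to exist and to be nearly a Nash equilibrium, and how large the error can be.

Mean-field games originate with Huang, Malhamé and Caines [11] and Lasry and Lions [12]. They replace the empirical distribution of the agents by a deterministic measure. Under the average-cost criterion this replacement must remain accurate over an infinite horizon. That is delicate when the empirical distribution feeds back into the dynamics.

Discrete-time average-cost models were studied by Biswas [5], Więcek [17] and Saldi [15]. The existence theorem of [15] assumes drift and minorization, and its approximation theorem also assumes decoupled dynamics. An example in [17] shows that the approximation can fail in general. Anahtarcı, Karıksız and Saldi [4] allow coupling for finite state spaces under contraction conditions. Cohen and Zell [8] obtain $O(N^{-1/2})$-Nash equilibria for finite-state ergodic games in continuous time. Yardim, Goldman and He [18] prove lower bounds for finite-horizon and discounted games. For systems without control, uniform-in-time particle estimates under exponential stability or contraction appear in [7, 16].

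The closest threshold result is due to Butkovsky [6]. He showed that a nonlinear Markov chain is ergodic when its Lipschitz constant in the measure is at most its Dobrushin overlap, and that this condition is optimal. For every minorization mass below one, he also gave a Lipschitz chain without an invariant measure. Thus a threshold in the mass alone requires some structure, and we take the standard one of pairwise interaction.

In this class, the drift condition and the decoupling in [15] can both be dropped exactly when the mass is at least $1/2$. Our main result, Theorem 3.3, determines the worst-case Nash gap, with exact constants at and below the threshold. The lower bounds hold for every equilibrium of suitable finite games, which depend on $N$. Theorem 3.4 gives the optimal exponents for games that do not depend on $N$. To our knowledge, these critical rates and constants are new.

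Our upper bound compares an interaction graph with a branching tree, an idea used by Graham and Méléard [10]. Tree representations of nonlinear fixed point equations are developed in [2, 13]. Windows of width $N^{-1/3}$ are familiar from critical random graphs and epidemics [1, 14], where Airy functions also occur, and the scale $\sqrt N$ from the critical SIS epidemic [9]. For the lower bound, we construct games in which an agent's state records its own tree of interactions.

Sections 2 and 3 state the results, Sections 4–7 prove them, and Section 8 concludes.

**Notation.** $\mathcal P(\mathsf E)$ is the space of Borel probability measures on $\mathsf E$, with the weak topology. For a signed measure $v$, $\|v\|$ is the total mass of $|v|$, and $\langle f,v\rangle=\int f\,dv$. For a function, $\|f\|$ is the sup-norm. We write $[N]=\{1,\dots,N\}$. The Airy function $\operatorname{Ai}$ is the standard decaying solution of $u''(y)=yu(y)$.

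## 2. Mean-field games and mean-field equilibria

A game consists of Polish spaces $\mathsf X$ and $\mathsf A$, a transition kernel $p(\cdot|x,a,\mu)$, and a cost $c(x,a,\mu)\ge0$, where $\mu\in\mathcal P(\mathsf X)$. As in [15], a *policy* is a stochastic kernel $\pi$ from $\mathsf X$ to $\mathsf A$. Against a fixed $\mu$, an agent draws $a(t)\sim\pi(\cdot|x(t))$ and $x(t+1)\sim p(\cdot|x(t),a(t),\mu)$, and pays
$$J_\mu(\pi)=\limsup_{T\to\infty}\frac1T E\sum_{t=0}^{T-1}c(x(t),a(t),\mu).$$

**Definition 2.1.** A *mean-field equilibrium* is a pair $(\pi^*,\mu^*)$ such that $\pi^*$ minimizes $J_{\mu^*}$ and
$$\mu^*=\int p(\cdot|x,a,\mu^*)\,\pi^*(da|x)\,\mu^*(dx).$$

**Assumption 1.** The cost $c$ is bounded and continuous, $p$ is weakly continuous, and $\mathsf A$ is compact. There is a measure $\lambda$ with $p(\cdot|x,a,\mu)\ge\lambda$ for all $x,a,\mu$, and
$$\beta:=1-\lambda(\mathsf X)\in(0,1).$$

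This is Assumption 1(a)–(d) of [15]. The remaining part of that assumption is the drift condition $\langle w,p(\cdot|x,a,\mu)-\lambda\rangle\le\alpha w(x)$, for a continuous moment function $w$ and some $\alpha<1$. We do not impose it. It holds for compact $\mathsf X$, with $w\equiv1$, so all our examples on compact spaces have equilibria by [15].

**Assumption 2.** The kernel is affine in the state-measure:
$$p(\cdot|x,a,\mu)=\int p(\cdot|x,a,\delta_z)\,\mu(dz).$$

Put $\bar\lambda=\lambda/(1-\beta)$ and $q(\cdot|x,a,z)=\big(p(\cdot|x,a,\delta_z)-\lambda\big)/\beta$. With probability $1-\beta$, an agent is *reset* to a state drawn from $\bar\lambda$. Otherwise it meets a partner in state $z\sim\mu$ and moves according to $q$. Define the bilinear map
$$Q_\pi(\mu,\nu)=\int q(\cdot|x,a,z)\,\pi(da|x)\,\mu(dx)\,\nu(dz),$$
which satisfies $\|Q_\pi(\mu,\nu)\|\le\|\mu\|\|\nu\|$.

By minorization, the agent's chain against $\mu$ converges from every initial distribution to its unique invariant law $\mu_{\pi,\mu}$. Hence
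$$\mu_{\pi,\mu}=\lambda+\beta Q_\pi(\mu_{\pi,\mu},\mu),\qquad J_\mu(\pi)=\int c(x,a,\mu)\,\pi(da|x)\,\mu_{\pi,\mu}(dx).\tag{2.1}$$
At an equilibrium, $\mu_{\pi^*,\mu^*}=\mu^*$.

**Theorem 2.2.** *Under Assumptions 1 and 2, a mean-field equilibrium exists if $\beta\le1/2$. For every $\beta>1/2$, some game with countable state space satisfies both assumptions and has no mean-field equilibrium.*

## 3. Finite player game

There are now $N\ge2$ agents, with states $x_i(t)$ and empirical distribution $e_t=\frac1N\sum_i\delta_{x_i(t)}$. Given the current states, the agents independently draw
$$a_i(t)\sim\pi^i(\cdot|x_i(t)),\qquad x_i(t+1)\sim p(\cdot|x_i(t),a_i(t),e_t).$$
Let $J_i^N(\pi^1,\dots,\pi^N)$ be the long-run average of $E\,c(x_i(t),a_i(t),e_t)$. The joint kernel dominates $\lambda^{\otimes N}$. Therefore $J_i^N$ is the expected cost under the unique invariant law of the joint chain.

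**Definition 3.1.** The *Nash gap* of a policy $\pi^*$ is
$$\varepsilon_N(\pi^*)=J_1^N(\pi^*,\dots,\pi^*)-\inf_\pi J_1^N(\pi,\pi^*,\dots,\pi^*).$$

This is the least $\varepsilon$ for which $(\pi^*,\dots,\pi^*)$ is an $\varepsilon$-Nash equilibrium in the sense of [15].

Following [15], metrize $\mathcal P(\mathsf X)$ by $\rho(\mu,\nu)=\sum_{m\ge0}2^{-m}|\langle f_m,\mu-\nu\rangle|$, for suitable continuous $f_m$ with $\|f_m\|\le1$. Let $\omega_c(r)$ be the supremum of $|c(x,a,\mu)-c(x,a,\nu)|$ over all $x,a$ and all $\mu,\nu$ with $\rho(\mu,\nu)\le r$.

Let $\mathcal G(\beta)$ be the class of games that satisfy Assumptions 1 and 2 with the given $\beta$ and have a cost of the form
$$c(x,a,\mu)=\int\ell(x,a,z)\,\mu(dz),\qquad \ell\text{ continuous},\quad 0\le\ell\le1.$$

**Theorem 3.2.**

*(i) Suppose that Assumptions 1 and 2 hold, $\beta\le1/2$, and $\omega_c(r)\to0$ as $r\to0$. Then $\varepsilon_N(\pi^*)\to0$, uniformly over mean-field equilibria.*

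*(ii) For every $\beta>1/2$, there is a game in $\mathcal G(\beta)$ with two states and two actions in which every equilibrium satisfies $\liminf_N\varepsilon_N(\pi^*)\ge1-\frac1{2\beta}$.*

To quantify the transition, set
$$\overline{\mathcal E}_N(\beta)=\sup_{\text{games in }\mathcal G(\beta)}\ \sup_{\text{equilibria}}\varepsilon_N(\pi^*),\qquad
\underline{\mathcal E}_N(\beta)=\sup_{\substack{\text{games in }\mathcal G(\beta)\\ \mathsf X,\mathsf A\text{ finite}}}\ \inf_{\text{equilibria}}\varepsilon_N(\pi^*).$$
The first quantity allows any Polish state space and takes the worst equilibrium. The second allows only finite games and takes the best equilibrium. Clearly $\underline{\mathcal E}_N\le\overline{\mathcal E}_N\le1$.

**Theorem 3.3.** *Let $\mathcal E_N$ denote either $\overline{\mathcal E}_N$ or $\underline{\mathcal E}_N$.*

*(i) If $\beta<1/2$, then*
$$\mathcal E_N(\beta)\le\frac4{(1-2\beta)^2N}\quad\text{for all }N,\qquad \liminf_N N\mathcal E_N(\beta)\ge\frac1{4(1-2\beta)^2}.$$

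*(ii) If $(2\beta_N-1)N^{1/3}\to s\in\mathbb R$, then $N^{1/3}\mathcal E_N(\beta_N)\to2\psi(s)$, where*
$$\psi(s)=2s-6^{1/3}\,\frac{\operatorname{Ai}'(4\cdot6^{-2/3}s^2)}{\operatorname{Ai}(4\cdot6^{-2/3}s^2)}.$$
*In particular,*
$$N^{1/3}\mathcal E_N(1/2)\to2\cdot18^{1/3}\,\frac{\Gamma(2/3)}{\Gamma(1/3)}=2.649\ldots$$

*(iii) If $\beta>1/2$, then $\mathcal E_N(\beta)\to\min\{1,\,2(2\beta-1)/\beta^2\}$.*

By (iii), the worst-case gap tends to the whole range of the cost exactly when $\lambda(\mathsf X)\le\sqrt2-1$.

The next theorem fixes the game before letting $N$ grow.

**Theorem 3.4.**

*(i) For every sequence $b_N\to0$, there is a game in $\mathcal G(1/2)$ with compact $\mathsf X$ in which every equilibrium satisfies $\varepsilon_N(\pi^*)\ge b_NN^{-1/3}$ for all large $N$.*

*(ii) For each game in $\mathcal G(1/2)$ with finite $\mathsf X$, and each of its equilibria, $\varepsilon_N(\pi^*)=O(N^{-1/2})$. There is such a game with two states and two actions in which every equilibrium satisfies $\liminf_N\sqrt N\,\varepsilon_N(\pi^*)>0$.*

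All the games giving lower bounds in Theorems 3.2–3.4 have compact state spaces. They therefore satisfy every hypothesis of [15] except the decoupling of the dynamics.

## 4. Proof of Theorem 2.2

Let $g(u)=1-\beta+\beta u^2$, so that $g(u)-u=(1-u)(1-\beta-\beta u)$. The iterates $g^n(0)$ increase to $\min\{1,(1-\beta)/\beta\}$.

Suppose that $\beta\le1/2$. We use the fixed point scheme of [15], replacing the compact set that the drift condition supplies there.

Set $u_1=0$ and $u_{n+1}=(u_n+g(u_n))/2$. Then $u_n\uparrow1$ and $u_{n+1}<g(u_n)$. Let $\mathsf X_1$ be a single point. Given a compact set $\mathsf X_n$, the family
$$\{\bar\lambda\}\cup\{q(\cdot|x,a,z):x,z\in\mathsf X_n,\ a\in\mathsf A\}$$
is weakly compact, hence tight. Choose a compact $\mathsf X_{n+1}\supset\mathsf X_n$ to which each member gives mass at least $u_{n+1}/g(u_n)$. Writing $\nu_1$ for the state marginal of $\nu$, put
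$$\Xi=\{\nu\in\mathcal P(\mathsf X\times\mathsf A):\nu_1(\mathsf X_n)\ge u_n\text{ for all }n\}.$$
This set is nonempty, convex, closed and tight, hence compact. For $\nu\in\Xi$, the measure $R(\nu)=\int p(\cdot|x,a,\nu_1)\,\nu(dx,da)$ satisfies
$$R(\nu)(\mathsf X_{n+1})\ge\frac{u_{n+1}}{g(u_n)}\,(1-\beta+\beta u_n^2)=u_{n+1}.\tag{4.1}$$

The operator
$$h\mapsto\min_a\big[c(x,a,\mu)+\langle h(\cdot,\mu),\,p(\cdot|x,a,\mu)-\lambda\rangle\big]$$
is a $\beta$-contraction on the bounded continuous functions of $(x,\mu)$. Let $h$ be its fixed point, and let $G(x,a,\mu)$ be the bracket minus $h(x,\mu)$. Then $G$ is bounded and continuous, and $\min_aG=0$. By (2.1),
$$J_\mu(\pi)=\langle h(\cdot,\mu),\lambda\rangle+\int G(x,a,\mu)\,\pi(da|x)\,\mu_{\pi,\mu}(dx).\tag{4.2}$$

Assign to $\nu\in\Xi$ the set of $\nu'\in\Xi$ satisfying
$$\nu_1'=R(\nu),\qquad \int G(x,a,\nu_1)\,\nu'(dx,da)=0.$$
This set is convex. It is nonempty by (4.1) and a measurable selection of minimizers of $G$. Both constraints are jointly continuous in $(\nu,\nu')$, so the graph is closed.

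A closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point [3, Corollary 17.55]. Disintegrate a fixed point as $\mu^*(dx)\pi^*(da|x)$. The first constraint gives consistency. The second, together with (4.2), gives optimality.

For $\beta>1/2$, take $\mathsf X=\{0,1,2,\dots\}$, one action, zero cost, $\bar\lambda=\delta_0$, and $q(\cdot|x,a,z)=\delta_{1+\max(x,z)}$. Consistency is then the classical equation for the height of a Galton–Watson tree. It forces
$$\mu^*(\{0,\dots,n\})=g^{n+1}(0)\le\frac{1-\beta}\beta<1\quad\text{for all }n,$$
which is impossible. ∎

We record for later use a convergence fact that also follows from [6]. The map $\Phi(\mu)=\lambda+\beta Q_{\pi^*}(\mu,\mu)$ is monotone on nonnegative measures. For $\mu\in\mathcal P(\mathsf X)$, both $\Phi^n(\mu)$ and $\mu^*$ thus dominate $\Phi^n(0)$, which has mass $g^n(0)$. Consequently, if $\beta\le1/2$,
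$$\sup_{\mu\in\mathcal P(\mathsf X)}\|\Phi^n(\mu)-\mu^*\|\le2(1-g^n(0))\to0.\tag{4.3}$$

## 5. Proof of Theorem 3.2

We first construct the stationary $N$-agent chain. For $i\in[N]$ and $t\in\mathbb Z$, take independent variables $B_{i,t}\sim\mathrm{Bernoulli}(\beta)$ and $U_{i,t}$ uniform on $[N]$.

- If $B_{i,t}=0$, draw $x_i(t)$ from $\bar\lambda$.
- If $B_{i,t}=1$ and $U_{i,t}=j$, draw $x_i(t)$ from $Q_{\pi^i}(\delta_{x_i(t-1)},\delta_{x_j(t-1)})$.

Each draw uses its own independent randomness. Almost surely there are arbitrarily early times at which all agents are reset, so these rules define a stationary process. We work with this process from now on.

Let $U$ be a further independent uniform index. We trace the ancestors of $(x_1(0),x_U(0))$ as follows. Generation $0$ is the ordered pair $(1,U)$. An entry $i$ in generation $t$ has no children if $B_{i,-t}=0$. Otherwise it has the left child $i$ and the right child $U_{i,-t}$. We call the resulting forest the *exploration*. A *collision* occurs when two entries in one generation are equal.

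For comparison, let $F$ consist of two independent ordered trees in which each vertex has two children with probability $\beta$ and none otherwise. Its generation $t$ has $2K_t$ vertices, where
$$K_0=1,\qquad K_{t+1}\mid K_t\sim\mathrm{Binomial}(2K_t,\beta).$$

Until its first collision, the exploration branches like $F$. Suppose that no collision has occurred and that the next generation has $k$ pairs. Its left entries are distinct, and its right entries are independent and uniform. Define
$$\chi(k)=\prod_{j=k}^{2k-1}\Big(1-\frac jN\Big)_+,\qquad \chi^+(k)=\prod_{j=k+1}^{2k}\Big(1-\frac jN\Big)_+,$$
with $\chi(0)=\chi^+(0)=1$. The generation has no collision with probability $\chi(k)$. With probability at least $\chi^+(k)$, it has neither a collision nor a right entry equal to $1$. Put
$$W_H=\prod_{t=0}^H\chi(K_t),\qquad W=\prod_{t\ge0}\chi(K_t),\qquad W^+=\prod_{t\ge0}\chi^+(K_t),$$
$$\kappa_N=1-EW,\qquad \kappa_N^+=1-EW^+.$$
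Both $W$ and $W^+$ vanish when $F$ is infinite. When $F$ is finite, both tend to $1$ as $N\to\infty$. Thus, for fixed $\beta$,
$$\kappa_N,\ \kappa_N^+\longrightarrow\sigma:=P(F\text{ is infinite})=\frac{(2\beta-1)_+}{\beta^2}.\tag{5.1}$$

**Proposition 5.1.** *Under Assumptions 1 and 2, let $(\pi^*,\mu^*)$ be an equilibrium. Suppose that Agent 1 uses $\pi$ and the others use $\pi^*$. For every measurable $\varphi:\mathsf X^2\to[0,1]$,*
$$\big|E\varphi(x_1(0),x_U(0))-\langle\varphi,\mu_{\pi,\mu^*}\otimes\mu^*\rangle\big|\le\kappa_N^+.$$
*For $i\ne1$, the same bound holds with $x_i(0)$ and $\mu^*$ in place of $x_1(0)$ and $\mu_{\pi,\mu^*}$.*

*Proof.* For a finite tree $\tau$, let $P(\tau)$ be its Galton–Watson probability. If $\tau$ is a single vertex, set $m_\tau=m^\pi_\tau=\bar\lambda$. If $\tau$ has left and right subtrees $\tau_1,\tau_2$, set
$$m_\tau=Q_{\pi^*}(m_{\tau_1},m_{\tau_2}),\qquad m_\tau^\pi=Q_\pi(m^\pi_{\tau_1},m_{\tau_2}).$$
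Using (2.1) and induction on the maximal height of the trees in the sums, we obtain
$$\mu^*\ge\sum_\tau P(\tau)m_\tau,\qquad \mu_{\pi,\mu^*}\ge\sum_\tau P(\tau)m^\pi_\tau.$$

Consider the event that the exploration has the finite shape $(\tau,\tau')$, has no collision, and has no right entry equal to $1$. Its probability is at least $P(\tau)P(\tau')W^+(\tau,\tau')$. On this event, Agent 1 appears only along the leftmost path, and different vertices use independent draws. The conditional law of $(x_1(0),x_U(0))$ is therefore $m_\tau^\pi\otimes m_{\tau'}$.

It follows that the two laws being compared both dominate
$$\sum_{\tau,\tau'}P(\tau)P(\tau')W^+(\tau,\tau')\,m^\pi_\tau\otimes m_{\tau'}.$$
This measure has mass $1-\kappa_N^+$, which proves the first claim. For the second, start the exploration from $(i,U)$. On the corresponding event, Agent 1 does not appear at all. ∎

Optimality of $\pi^*$ gives
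$$\varepsilon_N(\pi^*)\le2\sup_\pi\big|J_1^N(\pi,\pi^*,\dots,\pi^*)-J_{\mu^*}(\pi)\big|.\tag{5.2}$$

To prove (i), let $\|f\|\le1$ and $\bar f=f-\langle f,\mu^*\rangle$. Since $|\bar f|\le2$, Proposition 5.1 yields
$$E\langle f,e_0-\mu^*\rangle^2=\frac1N\sum_iE\big[\bar f(x_i(0))\bar f(x_U(0))\big]\le8\kappa_N^++\frac4N.$$
For $\beta\le1/2$ the right side tends to zero by (5.1). Hence $E\rho(e_0,\mu^*)\to0$, uniformly in $\pi$ and in the equilibrium. The difference in (5.2) is at most
$$E\,\omega_c(\rho(e_0,\mu^*))+\|c\|\kappa_N^+.$$
Since $\omega_c$ is bounded and tends to zero at the origin, Markov's inequality proves (i).

For (ii) we use the following game.

**Example 5.2.** Let $\mathsf X=\mathsf A=\{0,1\}$, $\bar\lambda=\delta_0$, and
$$q(\cdot|x,a,z)=\delta_{\max(x,a,z)},\qquad \ell(x,a,z)=1-z+\frac{az}2.$$

Every equilibrium has $\pi^*(1|0)=0$. If $\mu^*(1)=0$, this follows from consistency. If $\mu^*(1)>0$, it follows from optimality: the cost does not depend on $x$, action $1$ is strictly more expensive, and $\mu^*(0)>0$. The all-zero configuration is thus absorbing under $\pi^*$, and $J_1^N(\pi^*,\dots,\pi^*)=1$.

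Now let Agent 1 always play $1$, and put $I=\sum_ix_i(0)$. Then
$$\varepsilon_N(\pi^*)\ge\frac{EI}{2N}.\tag{5.3}$$
Given the states at time $0$, the next count $I'$ is a sum of independent Bernoulli variables with mean
$$m=\beta I\Big(2-\frac IN\Big)+b,\qquad b=\beta\,\mathbf 1_{\{x_1(0)=0\}}\Big(1-\frac IN\Big).\tag{5.4}$$

Let $\beta>1/2$ and $0<\eta<2-1/\beta$. Choose $r>0$ so small that $(1-e^{-r})\beta(2-\eta)>r$. We have $m\ge\beta$ and $m\ge\beta(2-\eta)\min(I,\eta N)$. Considering the cases $I=0$, $1\le I\le\eta N$ and $I>\eta N$, we find $\theta<1$, independent of $N$, such that
$$E[e^{-rI'}\mid x(0)]\le e^{-(1-e^{-r})m}\le\theta e^{-rI}+e^{-r\eta N}.$$
Stationarity gives $Ee^{-rI}\le e^{-r\eta N}/(1-\theta)$. By Jensen's inequality, $EI\ge\eta N-O(1)$. Letting $\eta\uparrow2-1/\beta$ in (5.3) proves (ii). ∎

For $\beta>1/2$, the policy $a\equiv0$ in this example has two consistent state-measures, with $\mu(1)=0$ and $\mu(1)=2-1/\beta$. The uniqueness mentioned in Section 2 of the arXiv version of [15] therefore needs an extra hypothesis. The two main theorems of that paper are unaffected.

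## 6. Proof of Theorem 3.3

Apply Proposition 5.1 to $\varphi(x,z)=\int\ell(x,a,z)\,\pi(da|x)$. With (5.2), this gives
$$\overline{\mathcal E}_N(\beta)\le2\kappa_N^+.\tag{6.1}$$

For the lower bound, we let the states record the exploration. Given $H,M\ge1$, let $\mathsf T_{H,M}$ be the finite set of ordered trees of height at most $H$ in which every vertex has zero or two children and a label in $[M]$. The *tree dynamics* are as follows.

- At a reset, the agent's tree becomes a single vertex with a uniform label.
- Otherwise, the agent creates a root with a uniform label. It attaches its own tree on the left and its partner's tree on the right, and deletes all vertices of depth greater than $H$.

A tree is a single vertex exactly when the agent has just been reset. We then call it *fresh*. We say that a tree, or a pair of trees, has a *repeat* if two of its vertices at the same depth have the same label.

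We need two facts about these dynamics.

First, $H+1$ iterations of the consistency equation erase the initial trees. The only consistent law is therefore that of the Galton–Watson tree cut at depth $H$, with independent uniform labels. Call it $\gamma$. For fixed $H$, the probability of a repeat under $\gamma\otimes\gamma$ tends to zero as $M\to\infty$.

Second, in the $N$-agent system the trees of Agents $1$ and $U$ are labelled copies of generations $0,\dots,H$ of the exploration. Every collision in these generations produces a repeat.

**Proposition 6.1.** *Let $d$ be a function of finitely many generations of $F$, with $|d|\le1$ and $Ed\le0$. Then*
$$\underline{\mathcal E}_N(\beta)\ge\kappa_N+E[Wd].$$

*Proof.* Replacing $d$ by $(1-\eta)d-\eta$ and letting $\eta\downarrow0$ afterwards, we may assume that $Ed<0$. Choose $H\ge1$ so that $d$ depends only on generations $0,\dots,H$. For a pair of trees, let $D=1$ if it has a repeat, and let $D$ be the value of $d$ on its shape otherwise. Choose $M$ so large that
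$$\bar D:=\langle D,\gamma\otimes\gamma\rangle<0.$$

Take $\mathsf X=\mathsf T_{H,M}\times\{0,1\}$ and $\mathsf A=\{0,1\}$. For $x=(\tau_x,b_x)$, put $b(x,a)=a$ if $\tau_x$ is fresh, and $b(x,a)=b_x$ otherwise. The tree follows the tree dynamics. The bit becomes $0$ at a reset and $b(x,a)$ at any other step. Thus $b(x,a)$ is the action chosen at the most recent fresh state. Define
$$\ell(x,a,z)=\tfrac12+\big(\tfrac12-b(x,a)\big)D(\tau_x,\tau_z).$$
This is a finite game in $\mathcal G(\beta)$, and policies have no effect on the trees.

In any equilibrium, the tree marginal of $\mu^*$ is $\gamma$. Let $\pi_j$ be the probability that $\pi$ chooses $1$ after a reset with label $j$. The function $D$, the law $\gamma$ and the tree dynamics are invariant under permutations of the labels. Hence, against $\mu^*$, the conditional mean of $D$ given the label drawn at the last reset is $\bar D$. It follows that
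$$J_{\mu^*}(\pi)=\frac12+\Big(\frac12-\frac1M\sum_j\pi_j\Big)\bar D.$$
Since $\bar D<0$, every equilibrium has $\pi^*_j=0$ for all $j$.

In the $N$-agent game, Agent 1 therefore has $b(x,a)\equiv0$ under $\pi^*$. By always playing $1$, it has $b(x,a)\equiv1$ and saves $ED(\tau_{x_1(0)},\tau_{x_U(0)})$. Now $D=1$ if there is a collision by generation $H$, and $D\ge d$ in all cases. Therefore
$$\varepsilon_N(\pi^*)\ge E[1-W_H]+E[W_Hd].$$
Let $H\to\infty$. ∎

It remains to estimate the collision probability in the critical window.

**Proposition 6.2.** *If $\beta=\beta_N$ and $s_N:=(2\beta_N-1)N^{1/3}\to s$, then $N^{1/3}\kappa_N$ and $N^{1/3}\kappa_N^+$ both converge to $\psi(s)$.*

*Proof.* We use only the estimates
$$1-\chi(k)\ge\frac12\min\Big\{1,\frac{k^2}N\Big\},\qquad
\chi(k)=1-\frac{3k^2}{2N}+O\Big(\frac kN+\frac{k^4}{N^2}\Big)\quad(k\le\sqrt N).\tag{6.2}$$
They follow from $1-u\le e^{-u}$ and the Bonferroni inequalities. They also hold for $\chi^+$, so it suffices to treat $\kappa_N$.

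Put $\delta=N^{-1/3}$ and
$$f(y)=e^{-2s_Ny}\,\frac{\operatorname{Ai}(6^{1/3}y+4\cdot6^{-2/3}s_N^2)}{\operatorname{Ai}(4\cdot6^{-2/3}s_N^2)},\qquad y\ge0.$$
Direct differentiation gives
$$\tfrac14f''+s_Nf'=\tfrac32yf,\qquad f(0)=1,\qquad f'(0)=-\psi(s_N).\tag{6.3}$$
On $[0,\infty)$, the Airy function is positive, and it and its derivatives decay faster than any exponential. Hence $f,f',f'',f'''$ and $y^2f(y)$ are bounded, uniformly in $N$.

For $K'\sim\mathrm{Binomial}(2k,\beta_N)$, define
$$r(k)=\chi(k)\,Ef(\delta K')-f(\delta k).$$
Then $r(0)=0$. We claim that, for large $N$ and all $k\ge1$,
$$|r(k)|\le C\,(k^{-1/2}+\delta)\,(1-\chi(k)).\tag{6.4}$$

Suppose first that $k\le\sqrt N$. With $y=\delta k$ and $\Delta=\delta(K'-k)$, the binomial moments give
$$E\Delta=s_N\delta y,\qquad E\Delta^2=\tfrac12\delta y+O(k^{3/2}/N),\qquad E|\Delta|^3=O(k^{3/2}/N).$$
Note that $\delta y^2=k^2/N$. By Taylor's formula and (6.3),
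$$Ef(\delta K')=f(y)\Big(1+\frac{3k^2}{2N}\Big)+O(k^{3/2}/N).$$
Multiplying by the expansion in (6.2), we obtain
$$|r(k)|\le C\,\frac{k^2}N\big(k^{-1/2}+\delta y^2f(y)\big),$$
which implies (6.4).

Suppose next that $k>\sqrt N$. Then $f=O(\delta)$ on $[\delta k/2,\infty)$, and $P(K'<k/2)=O(1/k)$ by Chebyshev's inequality. Thus $r(k)=O(\delta+1/k)$, while $1-\chi(k)\ge1/2$. This completes the proof of (6.4).

Set $W_{-1}=1$. The bounded variables $W_{t-1}f(\delta K_t)$ converge almost surely to $W$. Two telescoping sums give
$$1-\kappa_N-f(\delta)=\sum_{t\ge0}E[W_{t-1}r(K_t)],\qquad
\kappa_N=\sum_{t\ge0}E[W_{t-1}(1-\chi(K_t))].$$

Fix $k_0$. Each visit of $K_t$ to $\{1,\dots,k_0\}$ is followed by immediate extinction with probability at least $(1-\beta_N)^{2k_0}$. The expected number of such visits is thus bounded in $N$, and each contributes $O(1/N)$ to the first sum. Applying (6.4) to the remaining terms yields
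$$\big|\kappa_N-(1-f(\delta))\big|\le C(k_0^{-1/2}+\delta)\,\kappa_N+\frac{C(k_0)}N.$$
By (6.3), $(1-f(\delta))/\delta\to\psi(s)$. Divide by $\delta$, let $N\to\infty$, and then let $k_0\to\infty$. ∎

We now prove the three parts of the theorem.

*Part (i).* We have $EK_t=(2\beta)^t$ and $EK_{t+1}^2=4\beta^2EK_t^2+2\beta(1-\beta)EK_t$. Summing over $t$ gives
$$\Sigma:=\sum_tEK_t^2=\frac{1-2\beta^2}{(1+2\beta)(1-2\beta)^2},\qquad \frac14\le(1-2\beta)^2\Sigma\le1.$$
Since $1-\chi^+(k)\le2k^2/N$, (6.1) gives $\overline{\mathcal E}_N\le4\Sigma/N$. For finite $F$,
$$N(1-W)\to\sum_t\frac{3K_t^2-K_t}2\ge\sum_tK_t^2.$$
Fatou's lemma and Proposition 6.1 with $d=0$ give $\liminf_NN\underline{\mathcal E}_N\ge\Sigma$.

For the other two parts, let $T\ge1$ and $\sigma_T=P(K_T>0)$. Define $d_T=-1$ on $\{K_T>0\}$, and $d_T=\min\{1,\sigma_T/(1-\sigma_T)\}$ on $\{K_T=0\}$. Then $Ed_T\le0$, with equality if $\sigma_T\le1/2$.

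*Part (ii).* Fix $T$ such that $\sigma_T<1/2$ at $\beta=1/2$. The same holds at $\beta_N$ for large $N$. Proposition 6.1 gives
$$\underline{\mathcal E}_N\ge\kappa_N-E[(1-W)d_T]\ge2\kappa_N-2E\big[(1-W)\mathbf 1_{\{K_T=0\}}\big].$$
The last expectation is $O(1/N)$, because $K_t\le2^t$. Now (6.1) and Proposition 6.2 give the limit. The value at $s=0$ follows from $-\operatorname{Ai}'(0)/\operatorname{Ai}(0)=3^{1/3}\Gamma(2/3)/\Gamma(1/3)$.

*Part (iii).* By (5.1) and (6.1), $\limsup_N\overline{\mathcal E}_N\le\min\{1,2\sigma\}$. Since $W\to\mathbf 1_{\{F\text{ finite}\}}$, Proposition 6.1 with $d_T$ gives
$$\liminf_N\underline{\mathcal E}_N\ge\sigma+\min\{\sigma_T,1-\sigma_T\}-(\sigma_T-\sigma).$$
As $T\to\infty$ we have $\sigma_T\downarrow\sigma$, and the right side tends to $\min\{2\sigma,1\}$. ∎

## 7. Proof of Theorem 3.4

Throughout this section $\beta=1/2$.

*Part (i).* For each $n\ge2$, choose $H_n\ge1$ such that, with $n$ agents, a collision occurs before generation $H_n$ with probability at least $\kappa_n/2$. Then choose $M_n$ so that a single tree with law $\gamma$ on $\mathsf T_{H_n,M_n}$ has a repeat with probability less than $1/n$.

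Let $\mathsf X=\prod_{n\ge2}\mathsf T_{H_n,M_n}$, a compact metrizable space. All coordinates follow the tree dynamics, with a common reset, a common partner and independent labels. This kernel is weakly continuous. Call $x$ fresh if its first coordinate is fresh.

Take $\mathsf A=\{0\}\cup\{1/n:n\ge2\}$, and choose $\theta_n\in(0,1]$ with $\theta_n\to0$ and $b_n/\theta_n\to0$. Set $\ell(x,0,z)=1/2$ and
$$\ell(x,1/n,z)=\frac12+\frac{\theta_n}2\,\mathbf 1_{\{x\text{ fresh}\}}\Big(\frac1n-\mathbf 1_{\{z_n\text{ has a repeat}\}}\Big).$$
This function is continuous, because $\theta_n\to0$.

In any equilibrium, each coordinate of $\mu^*$ has the corresponding law $\gamma$. Hence $c(x,a,\mu^*)\ge1/2$, with strict inequality exactly when $x$ is fresh and $a\ne0$. Since $\mu^*\ge\lambda$, the policy $\pi^*$ plays $0$ at $\lambda$-almost every state. In the $N$-agent system, a fresh state has just been drawn from $\bar\lambda$. Therefore $J_1^N(\pi^*,\dots,\pi^*)=1/2$.

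Let Agent 1 always play $1/N$, and consider $j\ne1$. With probability $1/2$, coordinate $N$ of $x_j(0)$ has two subtrees. They then record the first $H_N$ generations of an exploration. This coordinate thus has a repeat with probability at least $\kappa_N/4$. The event is independent of $B_{1,0}$, so
$$\varepsilon_N(\pi^*)\ge\frac{\theta_N}2\Big(\frac{N-1}N\cdot\frac{\kappa_N}8-\frac1N\Big).$$
By Proposition 6.2, this exceeds $b_NN^{-1/3}$ for large $N$.

*Part (ii), upper bound.* Fix an equilibrium and let Agent 1 use any policy $\pi$. The constants below do not depend on $\pi$ or $N$. Write $Q=Q_{\pi^*}$, $v_t=e_t-\mu^*$ and $\xi_{t+1}=e_{t+1}-\Phi(e_t)$. For a random signed measure $Y$, put $|Y|_2=(E\|Y\|^2)^{1/2}$, and let $V=|v_0|_2$.

The agents move conditionally independently, only one deviates, and $\mathsf X$ is finite. Hence $\|E\xi_t\|\le1/N$ and $|\xi_t|_2\le CN^{-1/2}$. Moreover,
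$$v_{t+1}=Lv_t+\tfrac12Q(v_t,v_t)+\xi_{t+1},\qquad Lv=\tfrac12\big(Q(v,\mu^*)+Q(\mu^*,v)\big).\tag{7.1}$$
Here $L$ is the action on measures of a stochastic matrix. We show that $V=O(N^{-1/2})$ by finding a restoring force in the directions that $L$ does not contract.

Let $S$ be the support of $\mu^*$. Since $\mu^*\ge Q(\mu^*,\mu^*)/2$, the measure $Q(\delta_x,\delta_z)$ is carried by $S$ whenever $x,z\in S$. Thus $S$ is closed for the chain $L$. For such $x,z$, both $L\delta_x$ and $L\delta_z$ dominate a positive multiple of $Q(\delta_x,\delta_z)$. So $L$ is a strict contraction on $\mathcal P(S)$. Denote its fixed point there by $\bar\mu$.

Let $h(x)$ be the probability that the chain $L$, started at $x$, never visits $S$. Then $\langle h,Lv\rangle=\langle h,v\rangle$. Also, $h=0$ on $S$, and $h=1$ at every recurrent state outside $S$.

Let $L_\infty$ be the limit of $L^n$ along multiples of all the periods of the recurrent classes. If $v=e-\mu^*$ with $e\in\mathcal P(\mathsf X)$, then
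$$L_\infty v=\zeta-\|\zeta\|\,\bar\mu$$
for some nonnegative measure $\zeta$ carried by $\{h=1\}$.

If $h(x)=1$, the identity $\langle h,L\delta_x\rangle=1$ forces
$$\langle h,Q(\delta_x,\delta_z)\rangle=\langle h,Q(\delta_z,\delta_x)\rangle=1\qquad\text{for all }z\in S.$$
Furthermore, $\langle h,Q(\bar\mu,\bar\mu)\rangle=0$. Expanding the bilinear form gives
$$\langle h,Q(L_\infty v,L_\infty v)\rangle\le\|\zeta\|^2-2\|\zeta\|^2=-\tfrac14\|L_\infty v\|^2.\tag{7.2}$$

Next fix $\eta>0$. The map $\Phi$ is $1$-Lipschitz on $\mathcal P(\mathsf X)$. By (4.3), there is $T=T(\eta)$ with $\|v_T\|\le\eta+\sum_{t=1}^T\|\xi_t\|$. Multiply this inequality by $\|v_T\|$, and use $\|v_T\|\le2$ and stationarity. The result is
$$(E\|v_0\|^4)^{1/2}\le\eta V+C_\eta N^{-1/2}.\tag{7.3}$$
Choose $n$ such that $L^n-L_\infty$ has operator norm at most $\eta$, and put $Y=v_n-L_\infty v_0$. Iterating (7.1), and using (7.3) with $\eta/n$ in place of $\eta$, we get
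$$|Y|_2\le2\eta V+C'_\eta N^{-1/2}.\tag{7.4}$$

Pair (7.1) with $h$ and take expectations. By stationarity, $E\langle h,Q(v_n,v_n)\rangle\ge-2/N$. We also have
$$\|Q(v_n,v_n)-Q(L_\infty v_0,L_\infty v_0)\|\le\|Y\|\,(\|v_n\|+\|v_0\|).$$
Thus (7.2) implies $\frac14|L_\infty v_0|_2^2\le2/N+2V|Y|_2$. Since $|Y|_2\le2V$,
$$V^2\le2|L_\infty v_0|_2^2+2|Y|_2^2\le\frac{16}N+20V|Y|_2.$$
Taking $\eta=1/80$ in (7.4) gives $V\le CN^{-1/2}$.

Finally, the law $\nu$ of $x_1(0)$ satisfies
$$\nu=\lambda+\tfrac12Q_\pi(\nu,\mu^*)+\tfrac12EQ_\pi(\delta_{x_1(0)},v_0).$$
Comparison with (2.1) gives $\|\nu-\mu_{\pi,\mu^*}\|\le V$. The difference in (5.2) is therefore at most $2V$, which proves the upper bound.

*Part (ii), lower bound.* Use Example 5.2, with Agent 1 always playing $1$. By (5.4),
$$m=I-\frac{I^2}{2N}+b,\qquad 0\le b\le\frac12.$$
Stationarity gives $EI^2=2N\,Eb$. Since $P(x_1(0)=0)=1/2$, we have $\frac14-\frac{EI}{2N}\le Eb\le\frac14$. It follows that $EI=O(\sqrt N)$, and then that $EI^2\sim N/2$.

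The conditional variance of $I'$ is at most $m$, and $m^2\le I^2-I^3/(2N)+I+1/4$. Stationarity of the second moment, together with $EI\ge1/2$, gives
$$EI^3\le2N\big(2EI+\tfrac14\big)\le5N\,EI.$$
By the Cauchy–Schwarz inequality,
$$(EI^2)^2\le EI\cdot EI^3\le5N(EI)^2.$$
Hence (5.3) yields $\liminf_N\sqrt N\,\varepsilon_N(\pi^*)\ge1/(4\sqrt5)$. ∎

## 8. Conclusion

For pairwise dynamics, a minorization mass of $1/2$ is exactly what is needed to remove the drift condition and the decoupling from the theorems of [15]. When the costs are also pairwise and lie in $[0,1]$, the worst-case Nash gap in the critical window is asymptotically twice the probability of a collision among the ancestors of an agent and its partner. At the threshold, the best exponent valid for every fixed game is $1/3$ on Polish spaces and $1/2$ on finite spaces.

Our lower bounds remain valid when the deviating agent may use a larger class of policies. The upper bounds are proved only for the stationary local policies of [15]. We leave open the worst-case gap when the deviating agent observes the whole population.
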